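# APPROXIMATING THE COLLAPSING KNAPSACK PROBLEM WITH POLYNOMIALLY BOUNDED COEFFICIENTS IN ALMOST QUADRATIC TIME

Claude

*Autonomous unpublished manuscript*

**Abstract** In the collapsing knapsack problem the capacity decreases with the number of packed items. We give a deterministic algorithm which, for any fixed δ > 0, finds a feasible solution worth at least 1 − ε times the optimum in time $O((n+\varepsilon^{-2})U^{\delta})$. Here U is the sum of n, 1/ε, the largest capacity and the largest profit. For coefficients polynomial in n/ε, the time is thus almost linear in $n+\varepsilon^{-2}$. One run produces a list which serves all cardinality bounds and all capacities up to the largest. Such a list may need $\Omega(\varepsilon^{-2})$ entries, so the exponent 2 is the smallest possible for that task. Because of the factor $U^\delta$, the scheme is not fully polynomial for exponentially large coefficients.

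## 1. Introduction

The 0–1 knapsack problem (KP) asks for a most profitable set of items whose weight is within a given capacity. Posner and Guignard [15] let the capacity depend on how many items are chosen, and obtained the Collapsing 0–1 Knapsack Problem:

$$\text{(CKP)}\qquad \text{maximize } \sum_{i\in N}c_ix_i\quad\text{subject to}\quad \sum_{i\in N}a_ix_i\le b\Big(\sum_{i\in N}x_i\Big),\quad x\in\{0,1\}^N. \tag{1.1}$$

Here $N=\{1,\dots,n\}$, the profits $c_i$ and weights $a_i$ are positive integers, and $b(\cdot)$ is nonincreasing. A function $b(\cdot)$ which is constant up to k and zero afterwards gives KP with a cardinality bound k.

Pferschy et al [14] reduced CKP to KP, and Iida and Uno [9] made the coefficients of the reduction smaller. The purpose of both is to let CKP benefit from the efficient methods for KP. For approximation the reductions do not achieve this, since they add to the objective a constant which may be n times the optimum or more.

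The gap is substantial. KP can be approximated within 1 − ε in time $\tilde O(n+\varepsilon^{-2})$ [4, 11], and by now in subquadratic time [5]. For a single cardinality bound k, the schemes of Caprara et al [3] and of Mastrolilli and Hutter [12] were improved by Li and Lee [10] to $\tilde O(n+\min\{k,1/\varepsilon\}^2\varepsilon^{-2})$. This is the best published bound known to us, and it reaches $\varepsilon^{-4}$. CKP involves all cardinality bounds at once.

In the following sections we treat all of them with the exponent 2, provided the coefficients are polynomially bounded. The difficulty is that a table indexed by cardinality and rounded profit gains an error with every packed item. We therefore reduce the problem to knapsack problems in each of which only a few items change, and whose tables together are hardly larger than the output.

Several ingredients have precedents. Lifts to higher dimension and reserves of items for rounding are used for exact algorithms by Zhou [17], and in the work of Chen, Mao and Zhang described there. Related arithmetic structure is used in [5]. Covering a convex body by Macbeath regions and caps goes back to [1, 7]. Comparing two solutions halfway is familiar from optimal transport [13]. The new step is Lemma 3, which covers all translates of a convex body by the entries of an arbitrary table simultaneously.

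## 2. A Reduction for Approximation

Let $B=\max_k b(k)$, assume $a_i\le B$, and put $U=n+B+\max_i c_i+1/\varepsilon$. We write $a(X)$ and $c(X)$ for the weight and profit of $X\subseteq N$.

**Theorem.** *Fix δ > 0. For 0 < ε < 1, a list of triples $(k,c,w)$ with the following properties can be computed deterministically in time $O((n+\varepsilon^{-2})U^\delta)$.*

*(i) For each triple there is a set X with $|X|\le k$, $c(X)\ge c$ and $a(X)\le w$. For any one triple, such a set can be found within the same time.*

*(ii) For each X with $a(X)\le B$ there is a triple with $k\le|X|$, $c\ge(1-\varepsilon)c(X)$ and $w\le a(X)$.*

*In time $O((n/\varepsilon+\varepsilon^{-2})U^\delta)$ we can have $|X|=k$ in both (i) and (ii).*

Put $b(0)=B$. A most profitable triple with $w\le b(k)$ then gives a feasible (1 − ε)-approximate solution of (1.1). The version with $|X|=k$ does so even if $b(\cdot)$ is not monotone.

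We assume that δ ≤ 1/10 and that U is large. Let K be the least fourth power with $K\ge U^\delta$, and let $\tau=K^2$. Constants in $O(\cdot)$ may depend on δ, but the exponent in $K^{O(1)}$ is absolute. Factors $K^{O(1)}$ are therefore absorbed by rescaling δ. The letter β denotes small positive constants.

A set of items has a triple (count, profit, weight), and a *record* is an integer triple of this kind. One triple *covers* another *within* ℓ if the counts are equal, the profits differ by at most ℓ, and the first weight is at most the second. Of records differing only in weight we always keep the lightest. This section proves the following.

**Proposition.** *Let $1\le A\le P$, $P\ge\tau$, $k\ge1$ and $kP\le U^3$. Suppose we are given at most n items, with integer weights at most B and profits in $[0,A]$, and a set S of records with counts in $[0,k]$ and profits in $[-P,P]$. All numbers have $O(\log U)$ bits over a common denominator. In time $O((n+kPA)K^{O(1)})$ we can compute records such that*

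- *each $s+X$ with $s\in S$, $|X|\le k$, $c(X)\le P$ is covered within $O(\tau)$ by one of them;*
- *each of them is covered within $O(\tau)$ by some $s+X$, which can be found within the same time.*

**Subproblems.** Fix $\kappa=O(\log U)$ so that any κ vectors of the form $\pm(1,\lfloor c_i\rfloor)$ have two distinct subsets with equal sums. A subproblem has the following data.

- A finitely generated abelian group Γ, an element ι, and a homomorphism $\chi:\Gamma\to\mathbb R^D$ with $D\le D_0:=\lceil50/\delta\rceil$.
- A set $S\subset\Gamma\times\{0\}\times\mathbb Z$ of records.
- *Moves* $m_i=(\gamma_i,e_i,a_i)\in\Gamma\times[-1,1]\times\mathbb Z$ for $i\in I$, each inserting or removing one item. Move i has a *price* $\omega_i$, a power of two between $U^{-4}$ and 1.
- An origin-symmetric polytope $T\subset\mathbb R^D\times\mathbb R$ with O(1) vertices.

The element ι stands for one unit of profit. Thus $(\gamma,e,w)$ covers $(\gamma',e',w')$ within ℓ if $\gamma-\gamma'=j\iota$ for an integer j with $|j+e-e'|\le\ell$, and $w\le w'$.

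Write $m(y)=\sum y_im_i$. A *solution* is $s+m(y)$ with $s\in S$, $y\in\{0,1\}^I$ and $\omega\cdot y\le1$. To *solve* the subproblem within ℓ is to find records which cover all solutions within ℓ, and each of which is covered within ℓ by some $s+m(y)$ with $y\in\{0,1\}^I$, of any price.

The *image* of $(\gamma,e,w)$ is $(\chi(\gamma)+e\chi(\iota),w)$. We extend the image of $m(y)$ linearly to fractional y. The weight direction is called vertical, and pr denotes the projection along it. Let F be the rectangle $\{(t\chi(\iota),w):|t|\le\tau,\ |w|\le1/2\}$, and put
$$V=\operatorname{vol}(\operatorname{pr}T),\qquad W=\operatorname{vol}T.$$
We maintain three conditions.

- **(A)** T contains F and the image of $m(y)$ for all $y\in[0,1]^I$ with $\omega\cdot y\le1$. The images of S project into one translate of pr T.
- **(B)** For λ ≥ 1, χ maps $O(\lambda^DV)$ elements of Γ into any translate of λ pr T.
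- **(C)** A homomorphism $\Gamma\to\mathbb Z^2$ takes ι to (0,1) and $\gamma_i$ to $\pm(1,\lfloor c_i\rfloor)$. A signed sum of at most κ of the $\gamma_i$ vanishes whenever it vanishes in $\mathbb Z^2$.

It follows that the $\gamma_i$ take $O(\min\{A,V\})$ values, and that $W=\Omega(1)$. We also maintain $V\le U^4$, which is verified at the end of the section.

Initially $\Gamma=\mathbb Z^2$, χ is the inclusion, $\gamma_i=(1,\lfloor c_i\rfloor)$ and $e_i=c_i-\lfloor c_i\rfloor$. The price $\omega_i$ is $1/(2k)+c_i/(2P)$ rounded down to a power of two, and T is the box with half-sides $4k,4P,nB$. Solving this subproblem within $O(\tau)$ proves the Proposition.

The reduction of a subproblem to smaller ones consists of five points.

1. After dynamic programming on moves which are used only a few times, every remaining move can be expressed by the others in many ways.
2. The remaining moves can be lifted to a space of bounded dimension, in which volume counts table entries.
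3. A point deep inside the LP-relaxation can be rounded.
4. Solutions which are not covered by deep points lie in cells of small total size.
5. Each cell is again a subproblem.

We use two standard algorithmic results. The first is the ellipsoid method [8]. Given linear optimization oracles for rational polytopes, it optimizes over their sums, intersections, linear images and polars, with a number of calls polynomial in the dimension and bit length. It also approximates such a body by an ellipsoid, within a factor polynomial in the dimension. Our oracle is a continuous knapsack problem, and all dimensions and bit lengths are polylogarithmic. Each such operation therefore takes time $|I|\log^{O(1)}U$.

The second is Schnorr's reduction [16] with block size $\lceil\sqrt{\log U}\rceil$. In a lattice of rank $O(\log U)$, it finds a nonzero vector within a factor $U^{o(1)}$ of the shortest, in time $U^{o(1)}$.

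### On the first point

Group the moves by $\gamma_i$, $\omega_i$ and $\lfloor e_i/\omega_i\rfloor$, and keep only the $1/\omega_i$ lightest of each group. A solution may use the lightest members of each group instead of its own. This preserves its price, does not increase its weight, and changes its profit by at most $\omega\cdot y\le1$.

Next, set aside all moves with $\omega_i\ge1/K$. A *representation* of a move i is an equation $\gamma_i=\sum\pm\gamma_j$ over fewer than κ other moves which have not been set aside. We continue to set moves aside until each remaining one has K disjoint representations.

To do this, call a set *dissociated* if its subsets have distinct γ-sums. Such a set has fewer than κ members, and a maximal one represents every other move. Extract K disjoint maximal dissociated sets in succession. Every move outside them has K disjoint representations. For each move inside them, search greedily for K disjoint representations. If a search fails, set that move aside and start again. By (C), each search is a dynamic program on a table of size $A\log^{O(1)}U$, and it involves O(V) different values.

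Only $O(K\kappa^2)$ moves are set aside in this way. Indeed, each such move i has a set $J_i$ of at most Kκ moves which meets all the representations available to it at that time. Join i to the members of $J_i$. If $\kappa(2K\kappa+1)$ moves were set aside, Turán's theorem would give κ of them with no two joined. These κ moves satisfy a signed relation. Its earliest member i then has a representation avoiding $J_i$, a contradiction.

Thus a solution uses at most $L=O(K\kappa^2)\le\tau$ of all the moves set aside. Among those moves keep the L lightest for each value of $\gamma_i$, and ignore their $e_i$. Add them to S by the usual dynamic program, whose states are an element of Γ and the number, at most L, of moves added.

In this program we discard states outside the threefold enlargement of the translate in (A). Partial sums of solutions stay inside it, so nothing needed is lost. The error is at most L. By (B), the time for the first point is $O((|I|+AV)K^{O(1)})$.

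From now on S is the new table and I is the set of remaining moves. If I is empty, we return S.

### On the second point

Take a maximal dissociated subset of I, with values $g_1,\dots,g_h$. Write $\gamma_i=\sum_j n_{ij}g_j$ with $n_{ij}\in\{0,\pm1\}$, using equal rows $n_i$ for equal $\gamma_i$. Put $\square=[-1,1]^{h+1}$ and

$$\begin{aligned}
\Lambda&=\{(z,t)\in\mathbb Z^{h+1}:\textstyle\sum z_jg_j+t\iota=0\},\\
Y&=\{\textstyle\sum y_i(n_i,e_i)+(0,t):\ y\in[0,1]^I,\ \omega\cdot y\le4,\ |t|\le\tau\},\\
G&=Y-Y+K^{1/4}\square .
\end{aligned}$$

Let $E=40D_0^2(1+1/\delta)$. For a sublattice $\Lambda_0\subseteq\Lambda$, let $\pi:\mathbb R^{h+1}\to\mathbb R^d$ be the quotient by its span.

**Lemma 1.** *We can find a number H with $K^\beta\le H\le K^{1/(8E)}$, and $\Lambda_0=\Lambda\cap\ker\pi$ with $d\le D_0$, such that $\Lambda_0$ has a basis in $\kappa H^{-E}G$ and $\pi(\lambda)\notin H^{-2}\pi G$ for all $\lambda\in\Lambda\setminus\Lambda_0$.*

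*Proof.* Measure lengths by an ellipsoid inside G which approximates G. Start with $\Lambda_0=0$ and $H=K^{1/(8E)}$. Compute an approximately shortest primitive vector of πΛ. As long as its length is at most $K^{-1/8}$, adjoin a preimage to $\Lambda_0$ and repeat.

When this stops, no nonzero vector of πΛ lies in $K^{-1/7}\pi G\supseteq\pi(K^{1/10}\square)$. Choose d unit vectors which are independent under π. Their integer combinations with coefficients in $[0,K^{1/10}]$ then give distinct elements of Γ.

Any K moves have total price at most 1. Adding up $\lfloor K/\kappa\rfloor$ disjoint representations therefore shows that $\lfloor K/\kappa\rfloor\chi(g_j)\in3\operatorname{pr}T$. So χ maps all these combinations into pr T. By (B) we get $K^{d/10}=O(U^4)$, and hence $d\le D_0$.

Now continue as follows. As long as the vector found has length at most 1/H, adjoin it and replace H by $H^{1/E}$. This happens at most $D_0$ times. Every adjoined vector had projected length at most $H^{-E}$, so size reduction gives the required basis. The stopping condition gives the last assertion. ∎

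Put
$$\eta=H^{-4D_0(1+1/\delta)},\qquad\text{so that}\qquad \eta^{-10D_0}=H^E\le K^{1/8}.$$
The new group is $\Gamma'=\mathbb Z^{h+1}/\Lambda_0$, with $\chi'=\pi$, $\iota'=(0,1)$ and $\gamma_i'=(n_i,0)$. It maps naturally to Γ. From now on, images and F are taken with respect to π.

Let $Z=\pi(Y-Y)$. We have

$$\Lambda\cap\kappa\square\subseteq\Lambda_0,\qquad \pi\square\subseteq O(\kappa^2/K)\,Z. \tag{2.1}$$

The first inclusion follows from Lemma 1. It shows that representations remain valid in Γ′, and that (C) holds for Γ′. The second follows by adding up $\lfloor K/\kappa\rfloor$ disjoint representations of each $g_j$.

Define the volume of a set in $\mathbb R^d$ as the volume of its preimage in $\mathbb R^{h+1}/\Lambda_0$. The latter space is tiled by unit cubes centred at the elements of Γ′. Hence

$$\text{any translate of a symmetric convex }X\supseteq2\pi\square\text{ lies under }\Theta(\operatorname{vol}X)\text{ elements of }\Gamma'. \tag{2.2}$$

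Here an element lies over a set if π maps it into that set. These elements can be listed by a search along unit vectors within a constant enlargement of X.

We now divide S into *patches*. Take an unassigned record $s_0$. Assign to its patch every unassigned record whose position differs from that of $s_0$ by an element of Γ′ over Z, and use that element as its position in the patch. Repeat until all records are assigned.

The elements over $Z/(2H^2)$ remain distinct in Γ by Lemma 1, and their translates by different $s_0$ are disjoint. Also χ factors through π, because its linear extension to $\mathbb R^{h+1}$ vanishes on Λ, and it takes Z into 10 pr T. Conditions (B) and (2.2) give

$$(\text{number of patches})\cdot\operatorname{vol}Z=O(H^{2d}V). \tag{2.3}$$

We shall also need

$$|I|=O(A\log U\cdot\operatorname{vol}Z). \tag{2.4}$$

To see this, suppose that u moves share a value of $\gamma_i$ and the price 1/t. If $u\le8t$, the sums of $1,\dots,\min\{u,t\}$ of them give at least u/8 elements over Z.

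If $u>8t$, the grouping in the first point shows that the t smallest and the t largest $e_i$ are separated by at least $u/(2t^2)$. For each $j\in[t/2,t]$, the fractional selections of j of these moves therefore pass at least $u/(4t)$ elements over Z. Different j give different counts. In both cases $u=O(\operatorname{vol}Z)$ by (2.2), and (2.4) follows.

Finally, let $Q_\lambda$ be the set of images of $m(y)$ with $y\in[0,1]^I$ and $\omega\cdot y\le\lambda$, and put $Q=Q_4+F$. Using an approximating ellipsoid, choose linear coordinates whose last axis points vertically upward, such that the cube $C=[-1,1]^{d+1}$ satisfies

$$Q-Q\subseteq C,\qquad o+\beta C\subseteq Q\quad\text{for some point } o. \tag{2.5}$$

The last coordinate is called *height*. A point is *above* another if their projections agree and its height, equivalently its weight, is at least as large.

The volume of a symmetric convex body is, up to constants, the volume of its projection times the length of its central vertical chord. A vertical vector in $Q-Q$ also lies in 10T. Hence (2.3) gives

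$$\operatorname{vol}C=O(H^{2d}W). \tag{2.6}$$

### On the third point

**Lemma 2.** *Let $\gamma\in\Gamma'$ and $q=(\pi\gamma,w)$, and suppose $q+\eta C\subseteq Q$. Then we can find $y\in\{0,1\}^I$ such that $m(y)$ covers $(\gamma,0,w+1/2)$ within 2τ.*

*Proof.* Any K moves have their sum in Q. So all but $O(\sqrt K)$ moves have height at most $K^{-1/2}$ in absolute value. By (2.1), the other coordinates of every move are $O(\kappa^2/K)$.

For each $g_j$ choose $2K^{1/4}$ representations, so that all chosen representations are disjoint and avoid the exceptional moves. Their union R has at most $2\kappa^2K^{1/4}$ moves, and the total size of these moves in our coordinates is o(η).

In half of the representations of $g_j$ select the moves with a minus sign, and in the other half select those with a plus sign. Switching one representation to its other side adds $g_j$ or $-g_j$. So switches can add any $\sum z_jg_j$ with $|z_j|\le K^{1/4}$.

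Let $Q_R$ and $Y_R$ be defined like Q and Y, but with y fixed to this selection on R and with the price counted outside R. Then $q+\frac34\eta C\subseteq Q_R\subseteq2C$ and $Y-Y\subseteq Y_R-Y_R+2|R|\square$.

Put $\theta=\kappa H^{-E}$. By Lemma 1, $\Lambda_0$ has a basis $\lambda_1,\dots,\lambda_r$ with
$$\lambda_j=\theta(z_j-z_j')+\rho_j,\qquad z_j,z_j'\in Y_R,\qquad \sum_j\|\rho_j\|_\infty=o(K^{1/4}).$$
Attach to $z_j$ and $z_j'$ the weights of fractional selections producing them.

Let q′ be q lowered by η/2 in height. Since $r\theta=o(\eta)$, there is a point $z_0\in Y_R$, with attached weight, such that $z=(1-r\theta)z_0+\theta\sum z_j'$ has image q′. As $\pi z=\pi\gamma$, we can choose $t_j\in[0,1)$ so that $z+\sum t_j\lambda_j$ is an integer vector ζ representing γ. The convex combination
$$(1-r\theta)z_0+\theta\sum_j\big(t_jz_j+(1-t_j)z_j'\big)$$
is within $o(K^{1/4})$ of ζ, and its height is within o(η) of that of q′.

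This combination comes from a fractional y and a point $f\in F$. By elimination, and ignoring the price, we may assume that y has at most h + 2 fractional entries. Round each of them in a direction which does not increase the height. Then correct the first h coordinates, modulo $\Lambda_0$, by switches in R.

The resulting $m(y)+f$ is at position $\gamma+t\iota'$ with $|t|\le K$. Removing $t\iota'$ changes the height by at most $K/\tau=o(\eta)$. We obtain a point with the projection of q and a smaller height, so its weight is at most w. Removing f changes the profit by at most τ and the weight by at most 1/2. ∎

### On the fourth point

The *Macbeath region* at $p\in Q$ is $M(p)=(Q-p)\cap(p-Q)$. If $p=\alpha p_0+(1-\alpha)q$ with $p_0,q\in Q$ and $0<\alpha\le1$, then convexity gives

$$M(p)\supseteq\alpha M(p_0)+(1-\alpha)M(q),\qquad p_0-p\in\alpha^{-1}M(p). \tag{2.7}$$

We identify the records of a patch with their images. The next lemma uses only (2.5), the inclusion $Q_1+F\subseteq Q$, and the fact that these records project into a translate of pr C.

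**Lemma 3.** *With $O(\eta^{-5d-5})$ operations on Q and one pass over the patch, we can find $O(\eta^{-2d-1})$ settled points x and cells (s,p), where s is a record and $p\in Q$, with the following properties.*

*(a) For each settled x there is a record s with $x+5\eta C\subseteq s+Q$.*

*(b) Let $s_1$ be a record and $q_1\in Q_1$. Either $s_1+q_1$ is above a point of $x+3\eta C$ for a settled x, or some cell (s,p) satisfies*
$$q_1-p\in O(H)M(p),\qquad \operatorname{pr}(s_1-s)\in O(H)\operatorname{pr}M(p).$$

*(c) We have $\sum\operatorname{vol}\operatorname{pr}M(p)=O(\operatorname{vol}\operatorname{pr}C)$, summed over the cells.*

*(d) Every cell satisfies $\operatorname{vol}M(p)=O(\eta\operatorname{vol}C)$, $M(p)\supseteq\beta(\eta C+F)$, and $p\in\beta Q_1+(1-\beta)Q$.*

*Proof.* Divide the projected space into boxes of side η. In each box keep one record of least height, called its *leader*. Divide the whole space into boxes of side η too. In each box meeting $Q_1$ choose $q\in Q_1$, and put $p=(1-\eta)q+\eta o$. By (2.7), $M(p)\supseteq\beta(\eta C+F)$.

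Form all pairs (s,p) of a leader and such a point. For $s_1$ and $q_1$ in the corresponding boxes, $s_1+q_1$ is above a point of $s+p+3\eta C$.

Call a point *exposed* if it is not above any x such that $x+5\eta C\subseteq s'+Q$ for a leader s′. A point below an exposed point is exposed. If $s+p$ is not exposed, we output such an x as a settled point and drop the pair.

Every remaining pair has $5\eta C\not\subseteq M(p)$. Thus $M(p)$ lies in a slab of relative width O(η) in C, and $\operatorname{vol}M(p)=O(\eta\operatorname{vol}C)$. This holds for every pair with a leader s and $s+p$ exposed.

Define the *shadow* of a pair as $\operatorname{pr}(s+p/2+M(p)/4)$. Suppose that the shadows of two remaining pairs meet. After exchanging their names if necessary, there are $u\in M(p)/4$ and $u'\in M(p')/4$ such that $s'+p'/2+u'$ is above $s+p/2+u$. Put

$$p''=\tfrac14p+\tfrac14p'+\tfrac14(p+4u)+\tfrac14(p'-4u')\in Q.$$

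Then
$$s+p''=(s+p/2+u)+(p'/2-u')$$
is below $s'+p'$, so it is exposed. Call (s,p″) the *merger* of the two pairs. By (2.7), $4M(p'')$ contains $M(p)$, $M(p')$, $p-p''$ and $p'-p''$. Since the shadows meet, also $\operatorname{pr}(s-s')\in O(1)\operatorname{pr}M(p'')$.

We now work in rounds. In a round, scan the pairs in decreasing order of $\operatorname{vol}M(p)$; estimates within a constant factor suffice. If the shadow of a pair misses all shadows selected in this round, select the pair as a cell. Otherwise form its merger with a selected pair $(s^*,p^*)$ whose shadow it meets. There are two cases.

- If $\operatorname{vol}M(p'')\le H\operatorname{vol}M(p^*)$, assign the scanned pair to $(s^*,p^*)$. For symmetric convex bodies $X\subseteq X'$ in bounded dimension, $X'\subseteq O(\operatorname{vol}X'/\operatorname{vol}X)X$, as is seen by adjoining to X a farthest pair of opposite points of X′. Hence $M(p'')\subseteq O(H)M(p^*)$.
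- Otherwise replace the scanned pair by the merger and pass it to the next round. Its volume has grown by a factor Ω(H).

All volumes lie between $\Omega(\eta^{d+1}\operatorname{vol}C)$ and vol C, and 1/η is a fixed power of H. So there are O(1) rounds. Each original pair undergoes O(1) mergers and at most one assignment. Together with (2.7), this proves (b) and (d).

The shadows selected in one round are disjoint and lie in a translate of $O(1)\operatorname{pr}C$. This proves (c). ∎

For each settled x and each $\gamma\in\Gamma'$ over $\operatorname{pr}(x+4\eta C)$, we output the record $(\gamma,0,w)$, where w is the least integer for which its image is above a point of $x+4\eta C$.

By (a), Lemma 2 and the integrality of the weights, this record is covered within 2τ by some $s+m(y)$. We carry out the rounding only when that set is requested.

Conversely, consider a solution in the first alternative of (b). Dropping the fractional part of its profit moves its image by a vector of $F/\tau\subseteq\eta C$. So it is covered within 1 by an output record.

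### On the fifth point

Write $\bar m(y)$ for the image of $m(y)$. Let λ = O(H) be the factor in Lemma 3(b).

**Lemma 4.** *For a cell (s,p) we can find $r\in\{0,1\}^I$ and prices $\omega'\ge\omega/10$ with the following properties, where $|y-r|$ is taken entrywise.*

*(a) If $y\in\{0,1\}^I$, $\omega\cdot y\le1$ and $\bar m(y)-p\in\lambda M(p)$, then $\omega'\cdot|y-r|\le1$.*

*(b) If $y\in[0,1]^I$ and $\omega'\cdot|y-r|\le2$, then $\bar m(y)-p\in O(\lambda)M(p)$.*

*Proof.* Let g be the centre of an ellipsoid approximating the polar of $Q-p$. There is a constant α such that $g-(f-g)/\alpha$ lies in the polar whenever f does. Evaluating at $x\in Q-p$ gives $f(-x)\le\alpha-(\alpha+1)g(x)$. Hence, for t ≥ 0,

$$x\in Q-p,\quad g(x)\ge-t\quad\Longrightarrow\quad x\in O(1+t)M(p). \tag{2.8}$$

Moreover $g\le1$ on $Q-p$, so $|g|\le1$ on $M(p)$.

Put $g_i=g(\bar m_i)$. Consider the continuous knapsack problem of maximizing $\sum g_iy_i$ subject to $\omega\cdot y\le4$. Let $\phi\le g(p)+1$ be its value, μ ≥ 0 its dual multiplier, and r a basic optimal solution rounded down. For every $y\in[0,1]^I$,

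$$\phi-g(\bar m(y))=\mu(4-\omega\cdot y)+\sum_i|g_i-\mu\omega_i|\,|y_i-r_i|. \tag{2.9}$$

By Lemma 3(d), $p=\bar m(y^0)+f^0$ with $f^0\in F$ and $\omega\cdot y^0\le4-3\beta$. Also $|g(f^0)|=O(1)$, since $\beta F\subseteq M(p)$. Taking $y=y^0$ in (2.9) shows that μ = O(1). Define
$$\omega_i'=\frac{|g_i-\mu\omega_i|}{4\lambda}+\frac{\omega_i}{10}.$$

For y as in (a), the left side of (2.9) is at most λ + 1, and $\omega\cdot|y-r|\le5$. This proves (a).

For y as in (b), we have $\omega\cdot y\le24$, and (2.9) is at most O(λ). The vector $y^0+(\beta/8)(y-y^0)$ has price at most 4. So $x=(\beta/8)(\bar m(y)-\bar m(y^0))$ lies in $Q-p$ and satisfies $g(x)\ge-O(\lambda)$. Now (2.8) and $f^0\in O(1)M(p)$ prove (b). ∎

The cell gives a subproblem in Γ′, which we call a *child*.

- Its records are $s_1+m(r)$, with the profit rounded down, for all $s_1$ in the patch with $\operatorname{pr}(s_1-s)\in\lambda\operatorname{pr}M(p)$.
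- Its moves are those of I, reversed where $r_i=1$.
- Its prices are the $\omega_i'$ rounded down to powers of two. Moves with $\omega_i'>1$ are deleted.
- Its polytope T′ is a parallelepiped approximating a suitable multiple $O(H)M(p)$ from outside.

Condition (A) follows from Lemmas 4(b) and 3(d). Condition (B) follows from (2.1), (2.2) and Lemma 3(d), and (C) was shown with (2.1). By Lemma 4(a), every solution in the second alternative of Lemma 3(b) is covered within 1 by a solution of a child.

### Proof of the Proposition

By (2.3), (2.6) and Lemma 3(c), (d), the children of a subproblem, over all its patches, satisfy

$$\sum V'\le H^{4D_0}V,\qquad W'\le H^{4D_0}\eta W=H^{-4D_0/\delta}W. \tag{2.10}$$

Initially $W=O(U^5)$, while always $W=\Omega(1)$ and $H\ge K^\beta$. So the recursion has depth O(1). Each level adds an error of O(τ), and lowers prices by a factor of at most 20.

From (2.10) we also obtain $\sum V'W'^{\,\delta}\le VW^\delta$. The sum of V over any level is therefore $O(kP\,U^{5\delta})$. In particular $V\le U^4$, as was assumed.

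By (2.4), the work on one patch takes time $O(A\operatorname{vol}Z\cdot K^{O(1)})$. This includes the output records and the creation of the children. The same bound covers reading the moves in each child. By (2.3), the total time is $O((n+kPA)K^{O(1)})$.

An output record is traced back through O(1) dynamic programs and at most one application of Lemma 2. ∎

## 3. Combining the Items

We now prove the Theorem. It suffices to obtain the factor 1 − O(ε), with ε small. We include the triple (0,0,0). For each of the $O(\log U)$ relevant powers of two v, we treat the sets X with $v/2<c(X)\le v$.

Discard the items with profit above v, and scale the profits so that v becomes $P=\lceil K^3/\varepsilon\rceil$. Call an item *small* if its scaled profit is at most 1, and *large* otherwise.

**Large items.** Class j ≥ 1 consists of the items with profit in $(2^{j-1},2^j]$. The set X has at most $k_j=\lceil P/2^{j-1}\rceil$ items in the classes from j upward.

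Start with the zero record and insert the classes in decreasing order of j. For class j, apply the Proposition with the parameters $k_j$, 2P and $A=2^j$. Afterwards, delete the records whose count exceeds $k_j$ or whose profit exceeds 2P in absolute value.

Since $k_j2^j=O(P)$, each class takes time $O((n+P^2)K^{O(1)})$. The total error is $O(\tau\log U)=o(\varepsilon P)$.

**Few small items.** One more application, with k = 2P and A = 1, handles every X having at most P small items. We subtract the error bound from each recorded profit and undo the scaling. The resulting triples satisfy (i) and (ii) for these X, with exact counts.

Taking $k=\max\{n,2P\}$ instead handles every X in time $O((nP+P^2)K^{O(1)})$. This proves the last sentence of the Theorem.

**Many small items.** Suppose that the small part $X_0$ of X has more than P items. Try all powers of two $k_0>P$ and $w_0$, so that for one choice $k_0/2<|X_0|\le k_0$ and $w_0/2<a(X_0)\le w_0$.

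Replace small profits below εP/n by zero, and round the others down to $O(\log(1/\varepsilon))$ significant bits. This loses O(εP) and leaves $\tilde O(1/\varepsilon)$ different profits. Let $\mathcal Z$ be the set of triples of fractional selections of small items which lie in $[0,k_0]\times[0,P]\times[0,w_0]$. After sorting the items of each profit by weight, binary search and prefix sums let us optimize a linear function over $\mathcal Z$ in time $\varepsilon^{-1}\log^{O(1)}U$.

A convex set in the unit cube of $\mathbb R^3$ is within distance ε of the convex hull of O(1/ε) of its points. These can be taken as its nearest points to a sufficiently fine net on a surrounding sphere [2]. Rescaling the box to the unit cube, we compute such a polytope $\mathcal Z'\subseteq\mathcal Z$ in time $\varepsilon^{-2}\log^{O(1)}U$. We preprocess it for linear optimization in logarithmic time [6].

Approximating (1 − 8ε) times the triple of $X_0$, we find in $\mathcal Z'$ a point with

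$$\text{count}\le|X_0|-3\varepsilon k_0,\qquad\text{weight}\le a(X_0),\qquad\text{profit}\ge c(X_0)-O(\varepsilon P). \tag{3.1}$$

Measure counts in units of $k_0/P$, and round up the counts of the records for the large items. It remains to add $\mathcal Z'$ to these records on a grid with $O(P^2)$ positions.

For this we iterate Lemma 3 alone, with d = 2, $H=K^{1/(8E)}$ and $F=[-\tau,\tau]^2\times[-\frac12,\frac12]$. A subproblem now consists of records, a polytope $Q_1\subseteq\mathcal Z'$, and a symmetric polytope T containing F and $Q_1-Q_1$. As before, the records project into a translate of pr T. Initially $Q_1=\mathcal Z'$ and T is a box.

Put $Q=Q_1+F$, choose C as in (2.5), and cut the records into patches by translates of pr C. Settled points give output records as before. For a cell (s,p), let T′ be a parallelepiped approximating a suitable multiple $O(H)M(p)$ from outside. The child has the records specified in Lemma 3(b) and the polytope $Q_1\cap(p+T'/2)$.

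Lemma 3(c), (d) again give (2.10). Thus the depth is O(1) and the time is $O(P^2K^{O(1)})$.

Each sum of a record and a point of $\mathcal Z'$ yields an output record within distance 1 in count and profit, whose weight is at most the weight of the sum rounded up. Conversely, by Lemma 3(a), each output record of weight w is within distance τ of such a sum of weight at most w + 1/2.

The fractional selection in this sum can be chosen with at most three fractional entries. Rounding them down loses at most 3 in profit, does not increase the count, and gives an integer weight at most w. So we obtain a triple satisfying (i) by adding τ to the recorded count, subtracting $O(\tau\log U)$ from the profit, returning to the original units, and rounding the count down.

The count of the triple obtained from X is at most
$$|X|-3\varepsilon k_0+(\tau+2)k_0/P\le|X|$$
by (3.1). Its weight is at most $a(X)$, and its scaled profit is at least $c(X)-O(\varepsilon P)$. This proves (ii) and completes the proof of the Theorem. ∎

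**Example.** Take q items with $(a_i,c_i)=(1,1)$ and q items with $(a_i,c_i)=(3,2)$. Let B = 4q and ε = 1/(4q). Every set satisfies
$$c(X)=\tfrac12\big(|X|+a(X)\big)\le3q.$$
Suppose that X′ has $|X'|\le|X|$, $a(X')\le a(X)$ and $c(X')\ge(1-\varepsilon)c(X)$. Integrality gives $c(X')\ge c(X)$, so X′ has the same count and weight as X. There are $(q+1)^2$ different pairs of count and weight, and each needs its own triple. Hence any list satisfying (i) and (ii) has $\Omega(\varepsilon^{-2})$ entries, although $U=O(1/\varepsilon)$.

Finally, we state the limits of the result. The Example shows that the exponent 2 cannot be improved for the list. It gives no lower bound for a single instance of CKP, and for KP a smaller exponent is known [5]. The dependence on B enters because the depth in (2.10) is bounded through a volume which includes the weight direction, and we have not been able to replace $B^\delta$ by a power of log B. The constants grow very rapidly with 1/δ, so we make no claim about practical running times.
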